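\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,bm,algorithm,algpseudocode,enumitem}
\usepackage[most]{tcolorbox}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\X}{\widetilde{X}}
\newcommand{\bX}{\widetilde{\bm{X}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pa}{\textnormal{Pa}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Root Causal Inference from Single Gene Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Causal discovery usually relies on variables measured in the same sample. We show that the negative binomial causal model for single cell RNA sequencing needs no joint measurements. Fix any network whose log expression levels have finite moments, with edges of any strength. For almost all error parameters, the count histograms of the individual genes determine the causal graph and every parameter. Histograms split by diagnosis also determine the root causal contributions. Exceptions do exist, and they refute the published soundness theorem for the model's discovery algorithm. Our result restores that theorem almost everywhere on this class of networks. We finally find the exact cost of measuring genes separately. With repressive edges of size $\eps$ and at most $d$ parents per gene, graph recovery takes $\Theta(\eps^{-4})$ cells from joint counts and $\Theta(\eps^{-4d-2})$ cells from histograms.
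\end{abstract}

\maketitle

\section{Introduction}

A root cause of disease is a perturbation that enters a gene network at one gene and propagates to the diagnosis. Strobl \cite{Strobl23} proposed to find such perturbations in single cell RNA sequencing (scRNA-seq) data with a causal model that has gamma errors and Poisson measurement noise. The associated algorithm, Recover Parameters (RP), builds the graph from the top down and admits one gene at a time by a goodness of fit test.

That test has an unusual feature. The true expression levels of the candidate parents are hidden, so RP simulates them. The simulated cells are unrelated to the sequenced ones. The test therefore only compares the \emph{histogram} of a gene with a predicted histogram. Joint counts enter through a separate regression step.

We ask whether joint counts are needed at all. Suppose that we measure each gene in a different set of cells from one patient and perform no interventions. We then cannot compute even one correlation. Can we still recover the network and the root causes?

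\begin{tcolorbox}[breakable,enhanced,frame hidden]
We answer the question as follows:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item We construct $(p+1)^{p-1}$ graphs on $p$ genes with identical histograms. The construction shows that RP can fail even with oracles.
\item We prove that such coincidences are negligible. If the log expression levels have finite moments, then the histograms determine the whole model for almost all error parameters.
\item We deduce that histograms split by diagnosis determine the root causal contributions.
\item We prove matching upper and lower bounds on the number of cells needed to recover weak edges, both with and without joint measurements.
\end{enumerate}
\end{tcolorbox}
\noindent All results are theoretical. Longer proofs appear in the Appendix.

\section{Background}

\subsection{Negative Binomial Model}

We recall the model of \cite{Strobl23} for one patient. The row vector $\bX$ of $p$ latent expression levels obeys:
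\begin{equation}\label{eq:sem}
\X_i=\exp(\bX\beta_{\cdot i})E_i,\qquad E_i\sim\Gamma(r_i,\lambda_i),
\end{equation}
with independent errors of shape $r_i$ and rate $\lambda_i$. The edges $j\to i$ with $\beta_{ji}\neq0$ form a directed acyclic graph (DAG). We write $\Pa(i)$ for the parents of gene $i$, and we count a gene among its own descendants. A set is \emph{ancestral} if it contains the parents of all its members. The patient offset of \cite{Strobl23} is $\gamma_i=\ln(r_i/\lambda_i)$. With several patients, our results apply to each in turn.

A cell has an observed efficiency $C>0$ independent of $\bX$. Given $(\bX,C)$, the counts $X_i\sim\textnormal{Pois}(C\X_i)$ are independent. The \emph{histogram} of gene $i$ is the law of $(X_i,C)$. We have:
$$\EE(z^{X_i}\mid C=c)=\EE\exp(-c(1-z)\X_i),\qquad 0<z<1,$$
so the histogram determines the law of $\X_i$ by uniqueness of Laplace transforms.

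\subsection{Related Work}

Identifiability is known for post non-linear models outside of special cases \cite{Zhang09} and for several families of count DAGs \cite{Park17,Gao26}. Under measurement error, anchored causal inference recovers a Markov equivalence class \cite{Saeed20}. Interventions on every gene recover a latent linear DAG from Poisson counts \cite{Zhang26}. The observational results in this line all start from the joint distribution.

A second line of work considers unpaired data. Sturma et al.\ \cite{Sturma23} recover a shared latent graph from unpaired domains, but the model is linear and each domain supplies a multivariate distribution. Schur et al.\ \cite{Schur26} estimate effects between unpaired variables by using variation across experiments. We have one environment, one-dimensional distributions and an unknown non-linear graph.

The closest line of work studies unlinked linear regression, where the law of a linear form must reveal its coefficients \cite{Azadkia24}. Balabdaoui, Slawski and Steffani \cite[Theorem 5]{Balabdaoui25} prove uniqueness for \emph{independent} gamma covariates whose shapes have distinct subset sums, together with one Gaussian covariate. The noise law is known in their setting. We take the subset sum condition from them, and the independent case in our proof is essentially their theorem. Genes in a network are however dependent, and the shape of the noise is unknown. Theorem \ref{thm:reg} handles both difficulties.

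Our histogram rate uses moment matching in the manner of the literature on finite mixtures \cite{Heinrich18,Wu20}.

\section{Indistinguishable Histograms}

We first show that histograms cannot identify every model.

\begin{prop}\label{prop:forest}
Take any DAG in which each gene has at most one parent. Give every edge the weight $-1$. Let $E_i\sim\Gamma(1,1)$ for roots and $E_i\sim\Gamma(2,1)$ otherwise. Then $\X_i\sim\Gamma(1,1)$ for every $i$.
\end{prop}
\begin{proof}
We use the classical beta-gamma identity. If the parent $\X_j$ is standard exponential, then $\exp(-\X_j)$ is uniform. Hence $\EE\X_i^s=\Gamma(2+s)/(1+s)=\Gamma(1+s)$ for $s>-1$. The claim follows by induction.
\end{proof}

There are $(p+1)^{p-1}$ such graphs by Cayley's formula. They also expose a gap in \cite{Strobl23}. Theorem 1 of that paper states that RP recovers every causally minimal model given regression and goodness of fit oracles. Consider the graph $1\to2$ above, which is causally minimal. The count $X_2$ is exactly negative binomial given $C$ alone. If RP examines $X_2$ first, then it accepts $X_2$ as a root, records $r_2=1$ and never revisits the decision. The proof in \cite{Strobl23} evaluates an overdispersion score at the true dispersion parameter, whereas RP fits that parameter.

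\section{Unpaired Regression}

We now show that failures of this kind are negligible. Call gene $k$ \emph{activated} if $\beta_{jk}>0$ for some $j$.

\begin{defn}
The matrix $\beta$ is \emph{tame} if no activated gene has a child.
\end{defn}

Every DAG carries tame matrices, and the weights may be arbitrarily large. All gene networks simulated in \cite{Strobl23} are tame because their weights are negative. Tameness is exactly a moment condition on the individual genes:

\begin{prop}\label{prop:tame}
Every $\ln\X_i$ has finite moments of all orders if and only if $\beta$ is tame.
\end{prop}

The next theorem lets us regress a gene on upstream genes without observing them together.

\begin{thm}\label{thm:reg}
(Unpaired regression) For every tame $\beta$, there is a Lebesgue null set $\mathcal N_\beta\subset(0,\infty)^{2p}$ such that the following holds when $(\bm r,\bm\lambda)\notin\mathcal N_\beta$. Let $A$ be ancestral, let $i\notin A$ and let $b\in\mathbb R^p$ vanish outside $A$. Let $E'\sim\Gamma(r',\lambda')$ be independent of $\bX$. If:
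\begin{equation}\label{eq:match}
\X_i\stackrel{d}{=}\exp(\bX b)E',
\end{equation}
then $(b,r',\lambda')=(\beta_{\cdot i},r_i,\lambda_i)$. In particular, $\Pa(i)\subseteq A$.
\end{thm}

The competing parameters $(b,r',\lambda')$ need not be generic, and $b$ may have any signs.

The proof rests on the fact that the cumulants of $\bX b$ are polynomials in $b$. We first show that they determine $b$ among all \emph{complex} vectors when the upstream edges are weak. A field embedding then carries uniqueness from weak edges to strong ones. We finally separate $r'$ from $b$ with H\"older's theorem on the gamma function.

\section{Causal Inference}

\subsection{Parameter Recovery}

Algorithm \ref{alg:rm} keeps the top-down order of RP but only matches histograms. We state it at the population level and make no claim about the cost of the search in Line \ref{line:match}.

\begin{algorithm}
\raggedright
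\textbf{Input:} the $p$ histograms\\
\textbf{Output:} $\beta,\bm r,\bm\lambda$
\begin{algorithmic}[1]
\State $A\leftarrow\emptyset$
\Repeat
\State Form the law of $\bX_A$ from the stored parameters
\State Find any $i\notin A$ and $(b,r',\lambda')$ that satisfy Equation \eqref{eq:match}, with $b$ vanishing outside $A$\label{line:match}
\State $(\beta_{\cdot i},r_i,\lambda_i)\leftarrow(b,r',\lambda')$; $A\leftarrow A\cup\{i\}$
\Until{$|A|=p$}
\end{algorithmic}
\caption{Recover from Marginals (RM)}\label{alg:rm}
\end{algorithm}

\begin{thm}\label{thm:id}
(Identifiability) Let $\beta$ be tame and $(\bm r,\bm\lambda)\notin\mathcal N_\beta$. Then:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item every run of RM returns $(\beta,\bm r,\bm\lambda)$;
\item no other model of the form \eqref{eq:sem} on the same genes, tame or not, has the same histograms;
\item RP returns the true parameters given regression and goodness of fit oracles.
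\end{enumerate}
\end{thm}
\begin{proof}
Suppose that $A$ is ancestral and its stored parameters are correct, as holds initially. RM then forms the true law of $\bX_A$. The first gene outside $A$ in a topological order solves Line \ref{line:match}. By Theorem \ref{thm:reg}, every solution carries the true parameters and keeps $A$ ancestral. Induction gives (1).

Any model with the same histograms defines a run of RM when read in its own topological order. This gives (2).

RP accepts a gene when its conditional law given $(\bX_A,C)$ is the fitted negative binomial. Averaging over $\bX_A$ then yields Equation \eqref{eq:match}. RP also accepts any remaining gene whose parents lie in the ancestral set $A$. The same induction therefore gives (3).
\end{proof}

\subsection{Root Causal Contributions}

Let $\sigma$ denote the logistic function. As in \cite{Strobl23}, the diagnosis $D$ is a terminal vertex with $\PP(D=1\mid\bX,\bm X,C)=\sigma(\eta)$, where $\eta=\gamma_D+\bX\beta_{\cdot D}$. Let $S_i$ be the Shapley value of $E_i$ in the game $U\mapsto\EE(\eta\mid\bm E_U)$. The root causal contribution of gene $i$ is $\Upsilon_i=\EE(S_i\mid D=1)$.

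\begin{thm}\label{thm:rc}
Assume the conditions of Theorem \ref{thm:id} and $\EE\X_i<\infty$ for all $i$. Then the $p$ separate laws of $(X_i,C,D)$ determine $(\beta_{\cdot D},\gamma_D)$ and every $\Upsilon_i$.
\end{thm}
\begin{proof}
Theorem \ref{thm:id} gives the joint law of $(\bm E,\bX)$. The data also give $\EE D$ and $\EE(D\X_i)=\EE(DX_i/C)$. If the affine predictors $\eta$ and $\eta'$ both reproduce these numbers, then $\EE[(\sigma(\eta)-\sigma(\eta'))(\eta-\eta')]=0$. Since $\sigma$ is strictly increasing, $\eta=\eta'$ almost surely. The coefficients agree because $\bX$ has a density. We thus know the law of $(\bm E,\eta,D)$, which determines each $\Upsilon_i$.
\end{proof}

\section{Sample Complexity}

Histograms suffice in principle, but they can require many more cells. We quantify the loss for weak edges. Set $C=1$ and fix $p$, $d$ and $\Lambda>1$. Let $\mathcal M_\eps$ contain the models in which:
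\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item each gene has at most $d$ parents, and each non-zero weight lies in $[-\Lambda\eps,-\eps]$;
\item each $r_i$ and $\lambda_i$ lies in $[1/\Lambda,\Lambda]$;
\item the sums of shapes over any two distinct sets of genes differ by at least $1/\Lambda$.
\end{enumerate}
Some form of (3) is necessary. If three roots satisfy $r_3=r_1+r_2$, then we can rewire a sink whose only parent is gene 3 to genes 1 and 2 without changing any histogram. This is the convolution obstruction of \cite{Balabdaoui25}.

Let $N_{\textnormal{joint}}(\eps)$ be the least number of independent count vectors from which some estimator recovers the DAG with probability at least $2/3$ for every model in $\mathcal M_\eps$. Define $N_{\textnormal{hist}}(\eps)$ likewise as the least number of cells per gene when each cell reports a single gene.

\begin{thm}\label{thm:rate}
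Let $d\geq1$ and $p\geq2d+1$, and let $\Lambda$ be large enough in terms of $p$. Then, as $\eps\to0$:
$$N_{\textnormal{joint}}(\eps)=\Theta(\eps^{-4}),\qquad N_{\textnormal{hist}}(\eps)=\Theta(\eps^{-4d-2}).$$
The constants depend only on $p$, $d$ and $\Lambda$. The first lower bound holds even if we observe $\bX$ without noise.
\end{thm}

One might expect the rate $\eps^{-2}$ from joint data. With gamma errors, however, an edge and its reversal have the same density to first order in $\eps$, so only the second order reveals the direction. Histograms face a different obstacle: two sets of $d$ parents can produce the same first $2d$ moments of log expression.

\section{Conclusion}

We showed that single gene histograms determine almost every tame negative binomial causal model, and that labeled histograms determine its root causal contributions. The exceptions break the soundness theorem for RP, which nevertheless holds almost everywhere for tame models. Joint measurements are therefore unnecessary for identification in this class, but they lower the cost of weak edges from $\eps^{-4d-2}$ to $\eps^{-4}$ cells. Our conclusions depend on the parametric model, and we do not claim robustness to misspecification. Identifiability from histograms remains open when activated genes have children.

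\section*{Appendix}

The letters $c$ and $K$ denote positive constants that may change between lines. We write $|\cdot|$ for the $\ell_1$ norm and $\psi$ for the digamma function. The variables $G_k\sim\Gamma(r_k,1)$ are independent. We repeatedly use the following consequence of the Vandermonde determinant:
\begin{enumerate}[leftmargin=*,label=(V)]
\item If $z_1,\dots,z_l\in\CC$ are distinct and non-zero, and $\sum_hc_hz_h^n=0$ for $n=2,\dots,l+1$, then every $c_h=0$.
\end{enumerate}

\subsection*{Proposition \ref{prop:tame}}

\begin{lem}\label{lem:mom}
(i) If $\bX b$ has all moments, then so does every $\X_k$ with $b_k\neq0$. (ii) If $k$ is activated but none of its proper ancestors is, then $\X_k$ has an infinite moment.
\end{lem}
\begin{proof}
For (i), take the last $k$ with $b_k\neq0$ in a topological order. Replace $E_k$ by an independent copy $E_k^*$. This preserves the law of $\bX b$ and changes its value by $b_k(E_k^*-E_k)\exp(\bX\beta_{\cdot k})$. The change therefore has all moments. By independence, so do $\exp(\bX\beta_{\cdot k})$ and $\X_k$. Subtract $b_k\X_k$ and repeat.

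For (ii), choose $j$ with $\beta_{jk}>0$. A gene that is not activated satisfies $\X_l\leq E_l$. Consider the event that $E_l\leq1$ for every proper ancestor $l\neq j$ of $k$. It has positive probability and is independent of $(E_j,E_k)$. On this event $\X_j\geq cE_j$, and hence $\X_k\geq cE_k\exp(cE_j)$. High moments of the right hand side are infinite.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tame}]
We have $\ln\X_i=\bX\beta_{\cdot i}+\ln E_i$, and $\ln E_i$ has all moments. If $\beta$ is tame, then every parent is bounded by its error term, so $\ln\X_i$ has all moments. Conversely, suppose that every $\ln\X_i$ has all moments. Then so does every gene with a child, by Lemma \ref{lem:mom}(i). The first activated gene with a child would contradict Lemma \ref{lem:mom}(ii).
\end{proof}

\subsection*{Theorem \ref{thm:reg}}

Fix $m\geq1$, shapes $r_1,\dots,r_m$, an acyclic matrix $(a_{jk})$ with non-negative entries and a vector $v\in\mathbb R^m$. We assume:
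\begin{enumerate}[leftmargin=*,label=(G)]
\item Distinct subsets of $\{1,\dots,m\}$ have distinct sums of shapes, and no such sum equals one. The non-zero entries of $v$ are distinct.
\end{enumerate}
For $\eps\geq0$, define the network:
\begin{equation}\label{eq:W}
W_k=G_k\exp(-\eps L_k(W)),\qquad L_k(w)=\sum_ja_{jk}w_j.
\end{equation}
Since $0<W_k\leq G_k$, the function $M_\eps(z)=\EE e^{z\cdot W}$ is holomorphic where $\re z_k<1$ for all $k$. Note that $M_0(z)=\prod_k(1-z_k)^{-r_k}$.

Let $\kappa_n(u;\eps)$ be the $n^{\textnormal{th}}$ cumulant of $u\cdot W$. It is a homogeneous polynomial of degree $n$ in $u$, which we evaluate on $\CC^m$. Its coefficients are continuous in $\eps\geq0$ by dominated convergence, and:
$$\kappa_n(u;0)=(n-1)!\sum_kr_ku_k^n.$$
The coefficients are also real analytic for $\eps>0$. Indeed, $\eps W$ is a fixed function of $\eps G$ and is bounded by $\eps G$. Its moments are thus integrals of fixed, polynomially bounded functions against gamma densities of rate $1/\eps$.

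Call $\eps$ \emph{good} if the following hold for $u\in\CC^m$:
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item $\kappa_n(u;\eps)=0$ for $n=2,\dots,m+1$ only if $u=0$;
\item for either fixed sign, no $u$ has $\kappa_n(u;\eps)=\pm(n-1)!$ for all $n\geq2$;
\item $\kappa_n(u;\eps)=\kappa_n(v;\eps)$ for all $n\geq2$ only if $u=v$.
\end{enumerate}

The main obstacle to (c) is a spurious parent with a tiny coefficient. We detect it at a very high frequency, which requires a relative error bound.

\begin{lem}\label{lem:unif}
As $\eps\to0$, we have $M_\eps(z)/M_0(z)\to1$ uniformly on the set where $|\re z_k|\leq1/4$ for all $k$.
\end{lem}
\begin{proof}
We start in one dimension. Let $\nu>\rho>0$ with $\nu$ an integer. Suppose that $g$ is smooth on $[0,\infty)$ and $|g^{(j)}(w)|\leq Be^{-w/2}$ for $0\leq j\leq\nu$. We claim that, for $|\re z|\leq1/4$:
\begin{equation}\label{eq:osc}
\Big|\int_0^\infty w^{\rho-1}e^{zw}g(w)\,dw\Big|\leq KB|1-z|^{-\rho}.
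\end{equation}
The claim is immediate for $|z|\leq1$. Otherwise, split the integral with a smooth cutoff $\chi(|z|w)$, where $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. The part near zero is at most $KB|z|^{-\rho}$. Integrating by parts $\nu$ times bounds the other part by:
$$KB|z|^{-\nu}\int_{1/|z|}^\infty(w^{\rho-1-\nu}+w^{\rho-1})e^{-w/4}\,dw\leq KB|z|^{-\rho}.$$
This proves \eqref{eq:osc}.

The density of $W$ is $F_\eps(w)\prod_kw_k^{r_k-1}/\Gamma(r_k)$, where:
$$F_\eps(w)=\exp\sum_k\big(\eps r_kL_k(w)-w_ke^{\eps L_k(w)}\big).$$
For $\eps\leq1$, each derivative $\partial^\alpha F_\eps$ is bounded by $K(1+|w|)^Ke^{K\eps|w|-|w|}$. It also converges locally uniformly to $\partial^\alpha F_0$. Therefore:
$$\sup_we^{|w|/2}|\partial^\alpha(F_\eps-F_0)(w)|\to0$$
for every $\alpha$. Apply \eqref{eq:osc} to $F_\eps-F_0$ in one variable after another. We obtain $|M_\eps(z)-M_0(z)|\leq o(1)\prod_k|1-z_k|^{-r_k}=o(1)|M_0(z)|$, uniformly in $z$.
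\end{proof}

\begin{lem}\label{lem:small}
Every sufficiently small $\eps>0$ is good.
\end{lem}
\begin{proof}
Consider $\eps=0$ first. Group equal coordinates and apply (V). In (a), a non-zero value of $u$ would have total shape zero. In (b), we would have $\sum_{k:u_k=1}r_k=\pm1$. In (c), the sets $\{k:u_k=z\}$ and $\{k:v_k=z\}$ have the same total shape for every $z\neq0$. Thus zero is good by (G).

Compactness of the unit sphere and homogeneity now give, for all small $\eps$:
\begin{equation}\label{eq:proper}
|u|\leq K\max_{2\leq n\leq m+1}|\kappa_n(u;\eps)|^{1/n}.
\end{equation}
This proves (a). It also shows that solutions of the equations in (b) and (c) stay bounded as $\eps\to0$. Their limit points solve the same equations at $\eps=0$, so (b) follows.

Suppose that (c) fails along $\eps_l\to0$, with solutions $u_l\neq v$. Then $u_l\to v$. Write $u_l=v+h_l\delta_l$ with $h_l>0$ and $|\delta_l|=1$, and pass to a subsequence with $\delta_l\to\delta$. Divide $\kappa_n(u_l;\eps_l)-\kappa_n(v;\eps_l)=0$ by $h_l$ and take the limit. We get $\sum_kr_kv_k^{n-1}\delta_k=0$ for all $n\geq2$. By (V) and (G):
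\begin{equation}\label{eq:supp}
\delta_k=0\quad\textnormal{whenever }v_k\neq0.
\end{equation}

We next treat the remaining coordinates. Equality of the cumulants gives:
$$M_{\eps_l}(su_l)=\exp\big(sh_l\kappa_1(\delta_l;\eps_l)\big)M_{\eps_l}(sv)$$
for complex $s$ near zero. The identity extends to the convex set where $\re(su_{l,k})<1$ and $\re(sv_k)<1$ for all $k$. Take $s=\mathrm it/h_l$ with $t$ real and $|t|\leq1/4$. Then $sv$ is purely imaginary and $su_l=sv+\mathrm it\delta_l$. Lemma \ref{lem:unif} applies to both points and yields:
$$\frac{M_0(sv+\mathrm it\delta_l)}{M_0(sv)}\to\exp\big(\mathrm it\kappa_1(\delta;0)\big).$$
The left hand side is a product over $k$. A factor with $v_k\neq0$ tends to one by \eqref{eq:supp}, because $|1-sv_k|\geq1$. A factor with $v_k=0$ tends to $(1-\mathrm it\delta_k)^{-r_k}$. Hence $M_0(\mathrm it\delta)=\exp(\mathrm it\kappa_1(\delta;0))$ for $|t|\leq1/4$. It follows that $\kappa_n(\delta;0)=0$ for all $n\geq2$. Property (a) at zero forces $\delta=0$, which contradicts $|\delta|=1$.
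\end{proof}

We remove the smallness condition by conjugating one generic point to another, a standard device in algebraic geometry. This step is the reason for allowing complex $u$.

\begin{lem}\label{lem:transfer}
All but countably many $\eps>0$ are good.
\end{lem}
\begin{proof}
Let $\mathcal R$ be the ring of functions of $\eps\in(0,\infty)$ generated over $\mathbb Q$ by the constants $v_k$ and the coefficients of all $\kappa_n$. It is a countable ring of real analytic functions. Each non-zero member has countably many zeros. Evaluation at $\eps$ is therefore injective on $\mathcal R$ for all $\eps$ outside a countable set. Take any such $\eps$, and use Lemma \ref{lem:small} to take another such value $\eps_0$ that is good.

Suppose that $u$ violates (a), (b) or (c) at $\eps$. The map $f(\eps)\mapsto f(\eps_0)$ for $f\in\mathcal R$ is an isomorphism between two countable subrings of $\CC$. It extends to their fraction fields. The field $\CC$ is algebraically closed and has infinite transcendence degree over any countable subfield. We can therefore adjoin $u_1,\dots,u_m$ one at a time and extend the map to a field embedding $\iota$ into $\CC$. Then:
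$$\iota(\kappa_n(u;\eps))=\kappa_n(\iota u;\eps_0),\qquad\iota(\kappa_n(v;\eps))=\kappa_n(v;\eps_0).$$
The map $\iota$ is injective and fixes the integers and the $v_k$. So $\iota u$ violates the same property at $\eps_0$, a contradiction.
\end{proof}

The next lemma uses three classical facts. First, $\Gamma$ satisfies no algebraic differential equation, so $\psi,\psi',\psi'',\dots$ are algebraically independent over $\CC$ \cite{Holder87}. Second, the common zero set of a family of holomorphic functions is a countable union of connected complex submanifolds \cite{Chirka89}. Third, the Euclidean closure of the image of a polynomial map on $\CC^m$ is an algebraic set \cite{Mumford76}.

\begin{lem}\label{lem:shape}
Fix a good $\eps$ and a vector $w\in\mathbb R^m$, and write $\kappa_n=\kappa_n(\cdot\,;\eps)$. Only countably many $\rho>0$ admit a positive $\rho'\neq\rho$ and a $u\in\CC^m$ such that, for all $n\geq2$:
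\begin{equation}\label{eq:y}
\kappa_n(u)=y_n(\rho,\rho'):=\kappa_n(w)+\psi^{(n-1)}(\rho)-\psi^{(n-1)}(\rho').
\end{equation}
\end{lem}
\begin{proof}
Let $I\subset\CC[y_2,y_3,\dots]$ be the ideal of polynomial relations among $\kappa_2,\kappa_3,\dots$. We claim that every sequence annihilated by $I$ equals $(\kappa_n(u))_{n\geq2}$ for some $u$. Property (a) gives a bound of the form \eqref{eq:proper}. For $J>m$, the map $(\kappa_2,\dots,\kappa_J)$ is thus proper, so its image is closed and hence algebraic. The vectors $u$ that match the sequence up to order $J$ then form a non-empty compact set. These sets are nested, and the claim follows. By homogeneity, the zero set of $I$ is invariant under $(y_n)\mapsto(t^ny_n)$ for $t\in\CC$. It is also closed under coordinatewise limits.

Suppose that the lemma fails. Consider the complex pairs $\rho\neq\rho'$ with positive real parts for which $I$ annihilates $(y_n(\rho,\rho'))$. They form an analytic set on which $\rho$ takes uncountably many values. So $\rho$ is non-constant on one of its connected submanifolds. The set therefore contains the graph of a holomorphic function $g$ on a disc, with $g(\rho)\neq\rho$.

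Put $f_n(\rho)=y_n(\rho,g(\rho))$. Any $m+1$ polynomials in $m$ variables are algebraically dependent, so the $f_n$ generate a field of transcendence degree at most $m$ over $\CC$. If a function is algebraic over $\CC(t_1,\dots,t_l)$, then its derivative is algebraic over $\CC(t_1,t_1',\dots,t_l,t_l')$. The field generated by $g'$ and all $f_n,f_n'$ thus has transcendence degree at most $2m+1$. Differentiation gives:
$$f_n'-g'\cdot\big(f_{n+1}-\kappa_{n+1}(w)\big)=(1-g')\psi^{(n)}.$$
If $g'\not\equiv1$, then this field contains $\psi^{(n)}$ for every $n\geq2$, contrary to H\"older's theorem. Hence $g(\rho)=\rho+\tau$ for a constant $\tau\neq0$.

By meromorphic continuation, $I$ annihilates $(y_n(\rho,\rho+\tau))$ for every $\rho\in\CC$ away from the poles. Recall that:
$$\psi^{(n-1)}(z)=(-1)^n(n-1)!\sum_{k\geq0}(z+k)^{-n}.$$
If $\tau$ is not a negative integer, then $(-\rho)^ny_n\to(n-1)!$ as $\rho\to0$. Otherwise, $(-\rho-\tau)^ny_n\to-(n-1)!$ as $\rho\to-\tau$. In both cases $I$ annihilates the limit. The limit then equals $(\kappa_n(u))$ for some $u$, which contradicts (b).
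\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Fix $i$. Let $V$ contain the genes that are neither activated nor descendants of $i$. Tameness implies that $V$ is ancestral and contains $\Pa(i)$. Let $\mathcal N_i$ be the set of $(\bm r,\bm\lambda)$ for which some $(b,r')\neq(\beta_{\cdot i},r_i)$, with $b$ supported in $V$, gives $\bX b+\ln E'$ the same cumulants of every order $n\geq2$ as $\ln\X_i$. These cumulants are continuous in all parameters. So $\mathcal N_i$ is the projection of a $\sigma$-compact set and is measurable.

We show that $\mathcal N_i$ is null. For $n\geq2$, the $n^{\textnormal{th}}$ cumulant of $\ln E'$ is $\psi^{(n-1)}(r')$. If $V$ is empty, then so is $\mathcal N_i$, because $\psi'$ is strictly decreasing. Otherwise write $\bm\lambda_V=\bm\lambda^0/\eps$ with $|\bm\lambda^0|=1$. The variables $W_k=\lambda_k\X_k$ for $k\in V$ obey Equation \eqref{eq:W} with $a_{jk}=-\beta_{jk}/\lambda^0_j$. Moreover, $\bX\beta_{\cdot i}=\eps v\cdot W$ with $v_j=\beta_{ji}/\lambda_j^0$.

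Condition (G) holds for almost every $(\bm r_V,\bm\lambda^0)$. Fix such a pair and a good $\eps$. Equality of the cumulants is Equation \eqref{eq:y} with $w=\eps v$, $u_k=b_k/\lambda_k$ and $(\rho,\rho')=(r_i,r')$. For all but countably many $r_i$, Lemma \ref{lem:shape} forces $r'=r_i$. Property (c) and homogeneity then force $u=\eps v$, that is, $b=\beta_{\cdot i}$. Lemma \ref{lem:transfer} and Fubini's theorem show that $\mathcal N_i$ is null. Set $\mathcal N_\beta=\bigcup_i\mathcal N_i$.

Now let $(\bm r,\bm\lambda)\notin\mathcal N_\beta$ and assume Equation \eqref{eq:match}. Then $\bX b$ has all moments by Proposition \ref{prop:tame}. In a tame model no proper ancestor of any gene is activated, so Lemma \ref{lem:mom} shows that $b$ vanishes on the activated genes. The ancestral set $A$ contains no descendant of $i$. Hence $b$ is supported in $V$, and $(b,r')=(\beta_{\cdot i},r_i)$. Comparing the means of the logarithms gives $\lambda'=\lambda_i$.
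\end{proof}

\subsection*{Theorem \ref{thm:rate}}

Both lower bounds use Le Cam's two point method \cite{Tsybakov09}: distinguishing two laws with probability $2/3$ requires at least $c/H^2$ samples, where $H$ is their Hellinger distance. We also use $H^2\leq\chi^2$. Genes not mentioned in a construction are isolated and have rate one. We choose all unspecified shapes so that the subset sums are distinct. The constructions then lie in $\mathcal M_\eps$ for large $\Lambda$ and small $\eps$.

\begin{proof}[Joint counts, lower bound]
Compare two models. The first has $\beta_{12}=-\eps$ and $(\lambda_1,\lambda_2)=(1+\eps r_2,1)$. The second has $\beta_{21}=-\eps$ and $(\lambda_1,\lambda_2)=(1,1+\eps r_1)$. The densities of $(\X_1,\X_2)$ are proportional to:
\begin{align*}
g_1(w)&=w_1^{r_1-1}w_2^{r_2-1}\exp(-w_1-w_2e^{\eps w_1}),\\
g_2(w)&=w_1^{r_1-1}w_2^{r_2-1}\exp(-w_2-w_1e^{\eps w_2}).
\end{align*}
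The terms of first order in $\eps$ agree, so $|\ln(g_1/g_2)|\leq\eps^2|w|^3e^{\eps|w|}$. Both functions are at most $w_1^{r_1-1}w_2^{r_2-1}e^{-|w|}$. Therefore $\|\sqrt{g_1}-\sqrt{g_2}\|_2=O(\eps^2)$. The integrals of $g_1$ and $g_2$ stay bounded away from zero, so $H^2=O(\eps^4)$. Poisson sampling cannot increase $H$.
\end{proof}

\begin{proof}[Joint counts, upper bound]
Write $\ell_i=w\beta_{\cdot i}$ and $s_k=1/(1+\lambda_k)$. Let $P_0$ be the law of the counts when we set $\beta$ to zero. Let $\EE_x$ average over independent $w_k\sim\Gamma(r_k+x_k,1+\lambda_k)$. Then:
$$\frac{\PP(\bm X=x)}{P_0(x)}=\EE_x\exp\sum_i\big(-r_i\ell_i-\lambda_iw_i(e^{-\ell_i}-1)\big).$$
Expand to second order along the segment from $0$ to $\beta$. Since $\ell_i\leq0$, the remainder of the integrand is at most $K\eps^3(1+|w|)^Ke^{K\eps|w|}$. Uniformly over $\mathcal M_\eps$ and $|x|\leq3$, we thus have:
\begin{equation}\label{eq:exp}
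\ln\frac{\PP(\bm X=x)}{P_0(x)}=\EE_xU_1+\EE_xU_2+\tfrac12\textnormal{Var}_xU_1+O(\eps^3),
\end{equation}
where $U_1=\sum_i(\lambda_iw_i-r_i)\ell_i$ and $U_2=-\frac12\sum_i\lambda_iw_i\ell_i^2$.

The three main terms are polynomials in $x$ of degree at most three. We read off the coefficient of $x_ix_j^2$ for $i\neq j$. It is zero in $\EE_xU_1$, and it is $-\frac12\lambda_i\beta_{ji}^2s_is_j^2$ in $\EE_xU_2$. The function $U_1$ is a multilinear quadratic whose $w_iw_j$ coefficient is $J_{ij}=\lambda_i\beta_{ji}+\lambda_j\beta_{ij}$. The cubic part of its variance is therefore $\sum_is_i^2x_i(\sum_jJ_{ij}s_jx_j)^2$. Here the coefficient is $J_{ij}^2s_i^2s_j^2$, which is symmetric in $i$ and $j$.

Let $\nabla_i$ denote the forward difference in $x_i$. Mixed differences annihilate $\ln P_0$, so Equation \eqref{eq:exp} gives:
\begin{align*}
T_{ji}&:=(\nabla_i^2\nabla_j-\nabla_i\nabla_j^2)\ln\PP(\bm X=x)\big|_{x=0}\\
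&\phantom{:}=\lambda_i\beta_{ji}^2s_is_j^2-\lambda_j\beta_{ij}^2s_js_i^2+O(\eps^3).
\end{align*}
Put $c_0=(1+\Lambda)^{-3}$. Then $T_{ji}\geq c_0\eps^2-K\eps^3$ if $j\to i$, and $T_{ji}\leq K\eps^3$ otherwise. The probabilities in $T_{ji}$ are bounded away from zero. Empirical frequencies from $N$ cells therefore estimate $T_{ji}$ with error $O_P(N^{-1/2})$, uniformly over $\mathcal M_\eps$. Thresholding at $c_0\eps^2/2$ recovers the DAG with probability at least $2/3$ once $N\geq K\eps^{-4}$.
\end{proof}

For the histogram bounds, set $k=2d+1$. If $G\sim\Gamma(\rho,1)$, then a Poisson count with mean $e^tG$ has mass function:
$$q_x(\rho,t)=\omega_x\,\sigma(t)^x(1-\sigma(t))^\rho,\qquad\omega_x=\frac{\Gamma(x+\rho)}{\Gamma(\rho)\,x!}.$$
The ratio $\partial_t^nq_x/q_x$ is a polynomial in $x$ of degree exactly $n$, with coefficients bounded in $t$. The ratio $\partial_\rho q_x/q_x$ grows like $\ln x$. The sequences $\partial_\rho q,\partial_tq,\dots,\partial_t^kq$ are therefore linearly independent.

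\begin{proof}[Histograms, lower bound]
Choose $1<z_1<\dots<z_{2d}$ and put:
$$c_h=z_h^{-2}\prod_{l\neq h}(z_h-z_l)^{-1}.$$
The signs of the $c_h$ alternate, and Lagrange interpolation gives $\sum_hc_hz_h^n=0$ for $n=2,\dots,2d$. As rational functions of $z$, the $c_h$ are linearly independent because only $c_h$ has a pole along $z_h=0$. We can thus choose $z$ so that the numbers $r_h=|c_h|$ have distinct subset sums.

Let genes $1,\dots,2d$ be roots with shapes $r_h$ and rate one. Gene $k$ has shape $\rho$ and parent set $S$. The set $S$ consists of the odd indices up to $2d$ in the first model and the even ones in the second. Set $\beta_{hk}=-\eps z_h$ for $h\in S$, and set $\lambda_k=\exp(-\eps\sum_{h\in S}r_hz_h)$. Only the histogram of gene $k$ differs between the models. It equals $\EE q_x(\rho,\eps Z_S)$, where:
$$Z_S=\sum_{h\in S}z_h(r_h-G_h).$$

The two versions of $Z_S$ have the same cumulants, and hence moments, up to order $2d$. Both are bounded above, so $\sigma(t)\leq0.55$ for $t$ between $0$ and $\eps Z_S$ when $\eps$ is small. By Taylor's theorem, the two histograms differ at $x$ by at most $K\eps^k(1+x)^k\omega_x0.55^x$. Each histogram is at least $c\,\omega_x0.45^x$, because $|\eps Z_S|\leq0.1$ with probability at least $1/2$. Consequently:
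$$\chi^2\leq K\eps^{2k}\sum_x(1+x)^{2k}\omega_x\Big(\frac{0.55^2}{0.45}\Big)^x=O(\eps^{4d+2}).\qedhere$$
\end{proof}

\begin{proof}[Histograms, upper bound]
We claim that, for small $\eps$, any two models in $\mathcal M_\eps$ with different graphs satisfy:
\begin{equation}\label{eq:sep}
\max_i\sup_x|\PP(X_i=x)-\PP'(X_i=x)|\geq c\eps^k.
\end{equation}
An empirical histogram from $N$ cells has expected squared $\ell_2$ error at most $1/N$. Given \eqref{eq:sep}, the graph of an approximately closest model is therefore correct with probability at least $2/3$ once $N\geq K\eps^{-2k}$.

Suppose that the claim fails. Then there are pairs of models with different graphs whose histograms differ by $o(\eps^k)$ along a sequence $\eps\to0$. Pass to a subsequence on which both graphs are fixed and the parameters $(\beta/\eps,\bm r,\bm\lambda)$ of both models converge. The limiting histograms are negative binomial and agree. So $(\bm r,\bm\lambda)$ has the same limit in the two models.

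Fix a gene $i$ and write $\ln\X_i=\ln G_i+t+\eps Z$. Here $t$ is a constant and $Z$ is the centered version of $\bX\beta_{\cdot i}/\eps$. The moments $\mu_n$ of $Z$ stay bounded. For each fixed $x$, Taylor's theorem gives:
$$\PP(X_i=x)=q_x(r_i,t)+\sum_{n=2}^k\frac{\eps^n\mu_n}{n!}\partial_t^nq_x(r_i,t)+O(\eps^{k+1}).$$
Use primes for the second model. Let $\Delta$ collect $r_i-r_i'$, $t-t'$ and $\eps^n(\mu_n-\mu_n')/n!$ for $n=2,\dots,k$. Subtracting the two expansions yields:
$$\Delta\cdot(\partial_\rho q_x,\partial_tq_x,\dots,\partial_t^kq_x)=o(|\Delta|)+o(\eps^k),$$
with the derivatives evaluated at the common limit. These sequences are already linearly independent on some finite set of $x$. Hence $|\Delta|=o(\eps^k)$, and $\mu_n-\mu_n'\to0$ for $n\leq k$.

The moments of $Z$ converge to those of $\sum_{j\in\Pa(i)}v_j(G_j-r_j)$, where $v_j=\lim\beta_{ji}/(\eps\lambda_j)\neq0$ and the shapes now denote their limits. Comparing cumulants gives:
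$$\sum_{j\in\Pa(i)}r_jv_j^n=\sum_{j\in\Pa'(i)}r_j(v_j')^n,\qquad n=2,\dots,2d+1.$$
At most $2d$ distinct values occur among the $v_j$ and $v_j'$. By (V), each value carries the same total shape on both sides. The two parent sets thus have the same sum of shapes, so they coincide by condition (3) on $\mathcal M_\eps$. This holds for every $i$, which contradicts the assumption that the graphs differ.
\end{proof}

\end{document}
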